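\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Proof of Universal Approximation with\\ Fredholm Integral Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the universal approximation theorems of Georgiou, Siettos and Yannacopoulos for Fredholm Integral Neural Operators (FREDINOs), in both the linear and the non-linear case. The depth of the network is fixed before its grid, and the grid is drawn at random. One variance computation then controls the discretization for all square-integrable data, with no iterated kernels and no stability theory for the discrete equation. Contractivity of the non-linear surrogate follows by differentiating the true operator at constant functions. The argument also covers non-expansive linear operators, and it removes the assumptions on the row integrals of the kernel from the non-linear theorem.
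\end{abstract}

\section{Introduction}

Neural operators, such as DeepONets \cite{lu} and the kernel architectures of \cite{kovachki}, approximate maps between function spaces. When the target map is the solution operator of a fixed point problem, it is natural to let each layer perform one iteration. In \cite{furuya}, Furuya, Taniguchi and Okuda analyze such networks for parabolic equations by approximating the kernel, approximating the non-linearity and truncating the Picard iteration. For Fredholm Integral Equations (FIEs) of the second kind, Georgiou, Siettos and Yannacopoulos introduced Fredholm Neural Networks (Fredholm NNs) \cite{fnn,pfnn}, whose weights are the values of the kernel on a grid. In \cite{source}, they replace the kernel and the non-linearity by neural networks and call the result a FREDINO. Their main results \cite[Theorems 3.1 and 3.2]{source} state that FREDINOs approximate the solution operator, with a surrogate integral operator that is still a contraction.

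The proofs in \cite{source} are the only ones we know. In the linear case, after a Banach--Steinhaus argument and a perturbation estimate for the inverse, the true, learned and discretized Neumann series are compared term by term through iterated kernels. In the non-linear case, the row integrals of the kernels, the Lipschitz constants and the iterates are compared in turn. Two steps there need further justification. The discretization error is assumed to tend to zero, and convergence of Lipschitz constants is inferred from convergence of functions, which fails for $n^{-1}\sin(n^2t)$.

Here, we prove both theorems, including these two steps, from two observations. First, the discretized operator never has to be contractive. Once the depth is fixed, errors are amplified by at most a fixed factor, while a random grid of $N$ nodes produces errors of order $N^{-1/2}$. Second, if the non-linear operator is a $\rho$-contraction, then the norm of its linear part times the Lipschitz constant of its non-linearity is at most $\rho$. The two factors can therefore be approximated separately. Apart from textbook analysis, we use only the classical density of shallow networks, which \cite{source} also uses.

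The tools have well-known precedents. The overall order of approximation is that of \cite{furuya}. Random nodes for integral equations are studied in \cite{feppon}, and layer-by-layer convergence on random nodes is proved for graph networks in \cite{keriven,maskey}. Our variance computation is the coupling argument from the propagation of chaos \cite{sznitman}. Rescaling a non-expansive map to obtain a contraction is a classical device \cite{browder}. Approximation by networks under a Lipschitz constraint is treated in \cite{eckstein}; we need only the familiar one-dimensional case of piecewise linear interpolation.

Section \ref{sec2} fixes the setting, recalls Fredholm NNs and proves the discretization estimate. Section \ref{sec3} specifies the quantifiers in the two theorems and proves them, starting with the linear one. Section \ref{sec4} discusses the scope of the results.

\section{Mathematical setting and background}\label{sec2}

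Let $\cD\subset\R^p$ be compact with positive measure. Dividing the measure by $|\cD|$ and multiplying the kernels by $|\cD|$, we may assume $|\cD|=1$. Put $\cH=L^2(\cD;\R^d)$ and $\cZ=L^2(\cD\times\cD)$. We write $\|\cdot\|$ for the norm of $\cH$ and for the associated operator norm.

\subsection{Integral operators and FIEs}

For $K\in\cZ$ and a Lipschitz function $G:\R\to\R$, applied componentwise, set
\[
(\cT_Ku)(x)=\int_\cD K(x,z)u(z)\,dz,\qquad \cT_{K,G}u=\cT_K\big(G(u)\big).
\]
The Cauchy--Schwarz inequality gives $\|\cT_K\|\le\|K\|_\cZ$. If the FIE
\begin{equation}\label{fie}
f=g+\cT_{K,G}f
\end{equation}
has a unique solution for every $g\in\cH$, we denote it by $\cS_{K,G}\,g$. By Banach's theorem this is so when $\cT_{K,G}$ is a \emph{$\rho$-contraction}, that is, $\rho$-Lipschitz on $\cH$ with $\rho<1$. In the linear case $G(t)=t$ we drop $G$ from the notation. Then $\cS_K=(I-\cT_K)^{-1}$ is bounded whenever it exists, by the open mapping theorem.

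We quote the following result; see also \cite[Theorem 3.1]{pinkus}.

\begin{proposition}[Density of shallow networks \cite{leshno}]\label{density}
If $\sigma:\R\to\R$ is continuous and not a polynomial, the finite sums $\sum_k c_k\sigma(w_k\cdot y+b_k)$ are dense in $C(Q)$ for every compact $Q\subset\R^{\ell}$.
\end{proposition}

Fix any such $\sigma$. The resulting networks $K_\theta$ on $\cD\times\cD$ are continuous, hence bounded, and they are dense in $\cZ$ because $C(\cD\times\cD)$ is.

\subsection{Feedforward and Recurrent Fredholm NNs}

\begin{definition}[Fredholm NN]\label{def}
Given a bounded Borel kernel $K$, a Lipschitz function $G$, an input $g$ and a grid $z_1,\dots,z_N\in\cD$, define the exact and the discretized Picard iterates by $u_0=\hat u_0=g$ and
\begin{equation}\label{iter}
u_{m+1}(x)=g(x)+(\cT_{K,G}u_m)(x),\qquad
\hat u_{m+1}(x)=g(x)+\frac1N\sum_{j=1}^NK(x,z_j)\,G\big(\hat u_m(z_j)\big).
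\end{equation}
The Fredholm NN with $M$ hidden layers is $\cF(\cdot;g,K,G)=\hat u_M$.
\end{definition}

The hidden layers hold the vectors $(\hat u_m(z_j))_{j\le N}$ for $0\le m<M$, with weights $K(z_i,z_j)/N$ and biases $g(z_i)$. This is the iteration implemented by the recurrent network of \cite[Section 2.3]{source}. For $G(t)=t$ it is that of the feedforward network $\cF(\cdot;g,K)$ of \cite[Section 2.2]{source}, with relaxation parameter $\kappa=1$.

A \emph{random grid} consists of $N$ independent uniform points of $\cD$. For a random element $Y$ of $\cH$ or $\R^d$, we write $\rms{Y}=(\mathbb{E}\|Y\|^2)^{1/2}$. To evaluate $g\in\cH$ at the nodes we fix any Borel representative; on a random grid, two choices almost surely give the same output in $\cH$.

\begin{proposition}[Discretization at fixed depth]\label{disc}
There is a constant $C$, depending only on $d$, $M$, $B=\sup|K|$ and $L=\Lip(G)$, such that for every $g\in\cH$, on a random grid,
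\[
\rms{\cF(\cdot;g,K,G)-u_M}\le \frac{C}{\sqrt N}\big(|G(0)|+\|g\|\big).
\]
\end{proposition}

\begin{proof}
Put $v_m=G(u_m)$ and $\xi_m(x,z)=K(x,z)v_m(z)-(\cT_Kv_m)(x)$, so that $\int_\cD\xi_m(x,z)\,dz=0$ for every $x$. Subtracting the recursions in \eqref{iter} gives
\begin{equation}\label{step}
|\hat u_{m+1}(x)-u_{m+1}(x)|\le\frac{BL}{N}\sum_{j=1}^N|\hat u_m(z_j)-u_m(z_j)|+\Big|\frac1N\sum_{j=1}^N\xi_m(x,z_j)\Big|.
\end{equation}
Draw one more independent uniform point $z_0$, and let $e_m=\max_{0\le i\le N}\rms{\hat u_m(z_i)-u_m(z_i)}$. For fixed $i$, the variables $\xi_m(z_i,z_j)$, $1\le j\le N$, have rms norm at most $2B\|v_m\|$. They are also orthogonal: of two distinct indices $j,k$, one, say $k$, differs from $i$, and integrating first in $z_k$ gives $\mathbb{E}[\xi_m(z_i,z_j)\cdot\xi_m(z_i,z_k)]=0$. Hence \eqref{step} at $x=z_i$ yields
\[
e_{m+1}\le BL\,e_m+\frac{2B\|v_m\|}{\sqrt N},\qquad e_0=0.
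\]
Since $\|v_m\|\le\sqrt d\,|G(0)|+L\|u_m\|$ and $\|u_{m+1}\|\le\|g\|+B\|v_m\|$, induction gives $e_M\le CN^{-1/2}(|G(0)|+\|g\|)$. Finally, $z_0$ is independent of the grid, so $\rms{\hat u_M-u_M}=\rms{\hat u_M(z_0)-u_M(z_0)}\le e_M$.
\end{proof}

\section{FREDINOs as universal approximators}\label{sec3}

We first fix the order of the quantifiers. The words ``all $g\in\cH$'' in the last assertion of \cite[Theorem 3.1]{source} cannot mean that one finite grid serves every input. Take $\cD=[0,1]$, $d=1$ and $K=1/2$, so that $\cS_Kg=g+\int g$. Given a grid, choose a continuous $g$ that vanishes on it, with $0\le g\le1$ and $\int g\ge1/2$. Whatever the surrogate kernel and the depth, all hidden layers vanish and the output is $g$. The error is thus at least $\|g\|/2$, and scaling $g$ makes it arbitrarily large. Relaxation does not help, since it changes the output to $cg$ with $0\le c\le1$.

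The assertion to be proved is therefore that every input and every tolerance admit an accurate network. We prove more: the surrogates, the depth and the width can be chosen once for a whole ball of inputs, and a grid drawn without knowledge of $g$ is accurate in mean square. An accurate deterministic grid then exists for each $g$, since a random variable cannot almost surely exceed its rms norm. Remark \ref{single} gives two settings in which a single deterministic model serves all inputs.

\begin{theorem}[Universal approximation of linear integral operators]\label{linear}
Let $K\in\cZ$ be such that $\cS_K$ exists, and let $\epsilon>0$. There is a neural network $K_\theta$ with the following properties.
\begin{enumerate}
\item $\cS_{K_\theta}$ exists, $\|\cT_K-\cT_{K_\theta}\|<\epsilon$ and $\|\cS_K-\cS_{K_\theta}\|<\epsilon$.
\item If $\cT_K$ is a contraction, or more generally if $\|\cT_K\|\le1$, then $\rho_\theta:=\|\cT_{K_\theta}\|<1$.
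\item In that case there is a depth $M$ such that, for all sufficiently large $N$, the Fredholm NN on a random grid satisfies
\begin{equation}\label{linbound}
\rms{\cS_Kg-\cF(\cdot;g,K_\theta)}\le\epsilon\|g\|\qquad\text{for all }g\in\cH.
\end{equation}
In particular, each $g$ admits a grid of $N$ nodes with $\|\cS_Kg-\cF(\cdot;g,K_\theta)\|\le\epsilon\|g\|$.
\end{enumerate}
\end{theorem}

The tolerances $\epsilon_1,\epsilon_2,\epsilon_3$ of \cite{source} are met for $\|g\|\le R$ by taking $\epsilon=\min_i\epsilon_i/(1+R)$.

\begin{proof}
For $\eta\in(0,1)$, Proposition \ref{density} provides a network with $\|K_\theta-(1-\eta)K\|_\cZ<\eta$.

\textbf{1.} The operator $E=\cT_{K_\theta}-\cT_K$ satisfies $\|E\|\le\eta(1+\|\cT_K\|)$. When $\|\cS_K\|\|E\|\le1/2$, the operator $I-\cT_{K_\theta}=(I-\cT_K)(I-\cS_KE)$ has the inverse $\sum_{k\ge0}(\cS_KE)^k\cS_K$, which lies within $2\|\cS_K\|^2\|E\|$ of $\cS_K$. So the first assertion holds for small $\eta$. Fix such an $\eta$.

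\textbf{2.} We have $\|\cT_{K_\theta}\|<(1-\eta)\|\cT_K\|+\eta\le1$.

\textbf{3.} The exact iterate for $K_\theta$ is $u_M=\sum_{k=0}^M\cT_{K_\theta}^kg=\cS_{K_\theta}g-\cT_{K_\theta}^{M+1}\cS_{K_\theta}g$. By Proposition \ref{disc},
\[
\rms{\cS_Kg-\cF(\cdot;g,K_\theta)}\le\Big(\|\cS_K-\cS_{K_\theta}\|+\rho_\theta^{M+1}\|\cS_{K_\theta}\|+\frac{C}{\sqrt N}\Big)\|g\|.
\]
The first term in the bracket is less than $\epsilon$. Choose $M$, and then $N$, so large that the whole bracket is.
\end{proof}

The non-linear result in \cite{source} assumes, besides contractivity on $\cH$, that $C_K=\sup_x\int_\cD|K(x,z)|\,dz$ is finite and that $C_K\Lip(G)<1$. Neither condition is needed.

\begin{theorem}[Universal approximation of non-linear integral operators]\label{nonlinear}
Let $K\in\cZ$, let $G$ be Lipschitz, and suppose that $\cT_{K,G}$ is a $\rho$-contraction. Let $\epsilon,R>0$ and $\rho<q<1$. There are neural networks $K_\theta$ and $G_\vartheta$, the latter with ReLU activation, with the following properties.
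\begin{enumerate}
\item $\cT_{K_\theta,G_\vartheta}$ is a $q$-contraction on $\cH$.
\item There is a depth $M$ such that, for all sufficiently large $N$, the Recurrent Fredholm NN on a random grid satisfies
\[
\rms{\cS_{K,G}\,g-\cF(\cdot;g,K_\theta,G_\vartheta)}<\epsilon\qquad\text{whenever }\|g\|\le R.
\]
In particular, each such $g$ admits a grid of $N$ nodes with $\|\cS_{K,G}\,g-\cF(\cdot;g,K_\theta,G_\vartheta)\|<\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L=\Lip(G)=\operatorname{ess\,sup}|G'|$. For $\eta>0$ with $\rho+L\eta\le q$, take a network with $\|K_\theta-K\|_\cZ<\eta$. For an integer $n\ge1$, let $G_\vartheta$ be the piecewise linear interpolant of $G$ at the points $k/n\in[-n,n]$, continued by constants outside $[-n,n]$. It is a constant plus a linear combination of the functions $\max(t-k/n,0)$, hence a ReLU network. Its slopes are zero or difference quotients of $G$. Its error is at most $L/n$ for $|t|\le n$ and at most $L(|t|-n)$ otherwise. Thus
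\begin{equation}\label{interp}
\Lip(G_\vartheta)\le L,\qquad G_\vartheta(0)=G(0),\qquad |G_\vartheta(t)-G(t)|\le\frac{L(1+t^2)}{n}.
\end{equation}

\textbf{1.} Let $G$ be differentiable at $a\in\R$, and regard $a$ also as the element of $\cH$ with all components equal to $a$. For $h\in\cH$, the quotients $(G(a+th)-G(a))/t$ are dominated by $L|h|$, so they converge to $G'(a)h$ in $\cH$ as $t\downarrow0$. Hence
\[
|G'(a)|\,\|\cT_Kh\|=\lim_{t\downarrow0}\frac{\|\cT_{K,G}(a+th)-\cT_{K,G}\,a\|}{t}\le\rho\|h\|.
\]
Taking suprema over $a$ and $\|h\|\le1$ gives $L\|\cT_K\|\le\rho$. So the operator $\tilde\cT:=\cT_{K_\theta,G_\vartheta}$ has Lipschitz constant at most $L(\|\cT_K\|+\eta)\le q$.

\textbf{2.} Let $\|g\|\le R$ and $f=\cS_{K,G}\,g$. By \eqref{fie}, $(1-\rho)\|f\|\le R+\|\cT_{K,G}0\|$. Therefore $\|g-f\|$, $\|G(f)\|$ and $L(d+\|f\|^2)$ are bounded by a constant $A$ independent of $g$, $\eta$ and $n$. With $B=\sup|K_\theta|$, \eqref{interp} gives
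\[
r:=\|\tilde\cT f-\cT_{K,G}f\|\le\|\cT_{K_\theta-K}\,G(f)\|+B\int_\cD|G_\vartheta(f)-G(f)|\,dz\le A\eta+\frac{AB}{n}.
\]
The exact iterates $u_{m+1}=g+\tilde\cT u_m$ satisfy $\|u_{m+1}-f\|\le q\|u_m-f\|+r$, whence $\|u_M-f\|\le Aq^M+r/(1-q)$. By Proposition \ref{disc},
\[
\rms{f-\cF(\cdot;g,K_\theta,G_\vartheta)}\le\frac{A\eta}{1-q}+\frac{AB}{(1-q)n}+Aq^M+\frac{C(|G(0)|+R)}{\sqrt N}.
\]
Choose $\eta$ (and with it $K_\theta$), then $n$, then $M$, then $N$, so that each term is less than $\epsilon/4$.
\end{proof}

The two remarks below concern variants of the statements and are not used in the proofs.

\begin{remark}[A single deterministic model]\label{single}
(a) Let $\mathcal A\subset C(\cD;\R^d)$ be compact, and take any grids whose averages $N^{-1}\sum_j\varphi(z_j)$ converge to $\int_\cD\varphi$ for all continuous $\varphi$, such as uniform or Sobol grids on a cube. The averaging maps have norm one, so they converge uniformly on compact subsets of $C(\cD;\R^d)$. For the surrogates above, one such subset is $\{K_\theta(x,\cdot)v_m: x\in\cD,\ g\in\mathcal A,\ m<M\}$. The last term of \eqref{step} therefore tends to zero uniformly in $x$ and $g$, and by induction so does $\hat u_M-u_M$. Using this in place of Proposition \ref{disc}, we obtain in both theorems one network, on a prescribed type of grid, whose error is below any given tolerance for all $g\in\mathcal A$.

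(b) The proof of \cite[Theorem 3.1]{source} models the network as $\sum_{k=0}^M\cT_{K_{\theta,N}}^k$ with $K_{\theta,N}\to K_\theta$ in $\cZ$. Such a model reads integrals of $g$ instead of point values. It converges in operator norm to $\sum_{k=0}^M\cT_{K_\theta}^k$, so step 3 of the proof of Theorem \ref{linear} gives it an error of at most $\epsilon\|g\|$ for all $g\in\cH$ simultaneously.
\end{remark}

\begin{remark}[Expansive operators]
The last assertion of \cite[Theorem 3.1]{source} does not repeat the contraction hypothesis, but its proof uses it, and non-expansiveness is a standing assumption of that section. Without it the iteration may fail: for $K=2$ on $[0,1]$ and $g=1$, every output $\cF(\cdot;g,K)$ is positive, whereas $\cS_Kg=-1$. Even so, \eqref{linbound} can be achieved whenever $\cS_K$ exists, if the network approximates a different kernel. Indeed, $\cS_K-I=\cT_K\cS_K$ acts on each component as the same Hilbert--Schmidt operator, so $\cS_K=I+\cT_\Gamma$ for some $\Gamma\in\cZ$. Now apply Proposition \ref{disc} with $M=1$ to a network close to $\Gamma$ in $\cZ$.
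\end{remark}

\section{Conclusions \& Discussion}\label{sec4}

Both universal approximation theorems follow by choosing the surrogates first, the depth second and the grid last. In this order, contractivity is used only for the continuous equation, and one estimate handles the discretization of linear and non-linear problems in every dimension. The price is that the constant in Proposition \ref{disc} may grow exponentially with $M$, so we make no claim that the resulting widths are efficient. Like the original theorems, these are existence statements. Whether a given training procedure finds a contractive surrogate is a separate question.

\end{document}
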